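# When the Time Step of the BES-Model Can Be Seen in a Single Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BES-model of neurite branching has a discrete time version, in which many terminal segments can branch at once, and a continuous time version. We ask whether a single large tree reveals which version produced it, when the time step is kept fixed. We answer this for $0<B\le1$, $E>0$ and all real $S$, with branching probabilities truncated at one. Let $E_c=1/2$ for $S\ge0$ and $E_c=3/2$ for $S<0$. As time grows, the total variation distance between the two tree distributions tends to one if $E\le E_c$. If $E>E_c$, it tends to a limit strictly between zero and one for $S<1/2$, and to zero for $S\ge1/2$. In the last regime the discrete model therefore factorizes asymptotically into a size model and an S-model, whatever the time step. Except possibly on the line $E=1/2$, $S\ge0$, the same three regimes describe the distance of the discrete model from all factorized distributions.

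## I. Introduction

A reconstructed dendrite is usually observed only once. Its topology is recorded, but the order and timing of its branching events are lost. Two growth mechanisms can then be told apart only if they lead to different distributions of the final tree.

The BES-model of van Pelt, Dityatev and Uylings (1997) was formulated in discrete time. It was meant to combine a model for the number of terminal segments with the S-model for topology (van Pelt and Verwer, 1986). Villacorta et al. (2007) showed that it does not factorize into these two parts. Van Elburg (2010) introduced a continuous time version which factorizes exactly. He also observed that the discrete time step might represent a delay in the spread of information through the neurite, and that no conceptual role had been assigned to its size.

This raises the question whether the time step leaves a trace in the tree. Its effect on each branching event shrinks as the tree grows, but the number of events increases. We show that the outcome depends on $E$ and $S$. One tree may identify the version with near certainty, it may carry a limited amount of evidence, or it may in the limit carry none.

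The S-model is well known in probability theory. For $S>0$ it is the jump chain of the process of Aldous and Shields (1988). The fluctuations of that process change character at $S=1/2$ (see also Dean and Majumdar, 2006; Best and Pfaffelhuber, 2010). For $S<0$ it is diffusion-limited aggregation on a tree, and we use the theorem of Barlow, Pemantle and Perkins (1997) on its height. For $S=0$ and $S=1$, its long-term memory is described by the boundary theory of Evans, Grübel and Wakolbinger (2012). These works all concern growth by one event at a time.

The discrete model is also an Euler approximation of a jump process. Error analyses of such schemes, for example Anderson, Ganguly and Kurtz (2011), typically let the step vanish on a fixed time interval. Here the step is fixed and the interval is unbounded.

For our upper bound we average the branching rates given the present tree, an idea going back to Gyöngy (1986). We then differentiate the relative entropy, as Mou et al. (2022) did for diffusions. The main work is to show that the present tree hides which of its branching events were recent. Our lower bounds rest on a quadratic function of the tree which is a martingale for the S-model and drifts downwards under simultaneous branching.

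## II. Model and Analysis

### A. The two versions of the model and the distance between them

Segments are finite words in the letters $0,1$. The root segment is the empty word, the daughters of $v$ are $v0$ and $v1$, and the length $|v|$ is the centrifugal order. A segment of a tree is *intermediate* if it has branched and *terminal* otherwise. A tree $\gamma$ has $n=n(\gamma)$ terminal segments and maximal order $H=H(\gamma)$. Sums over $s$ always run over terminal segments. We put

$$q=2^{-S},\qquad C_\gamma=\sum_s q^{|s|},\qquad \pi_s=\frac{q^{|s|}}{C_\gamma},\qquad \rho_n=Bn^{1-E},\qquad \lambda_s=\rho_n\pi_s .$$

Time is measured in time steps, so refining the step means decreasing $B$. Unless stated otherwise, the following processes start from the root segment.

- In the **cBES-model**, each terminal segment branches at rate $\lambda_s$. The distribution at time $t$ is $p_c(t)$.
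- In the **dBES-model** $(\gamma_t)$, the terminal segments branch independently in each step, with probabilities $p_s=\min(1,\lambda_s)$. The distribution of $\gamma_t$ is $p_d(t)$, and $n_t=n(\gamma_t)$. A step is *truncated* if some $\lambda_s>1$.
- In the **S-model** $(\beta_n)$, one terminal segment, chosen according to $\pi$, branches at a time. The tree $\beta_n$ has $n$ terminal segments and distribution $O_n$.

In the cBES-model the jump times are independent of the jump chain, which is the S-model. Hence $p_c(t)$ is a mixture of the $O_n$. This is van Elburg's factorization. Writing $\|\cdot\|$ for total variation distance, with values in $[0,1]$, we define for integer $t$

$$D_t=\|p_d(t)-p_c(t)\|,\qquad F_t=\inf_w\Big\|p_d(t)-\sum_n w_nO_n\Big\|\le D_t .$$

The infimum is over all probability vectors $w$. Thus $F_t$ is the discrepancy which no refitting of the size distribution can remove. All these distributions are invariant under exchanging sister subtrees, so the distances are the same for unlabeled trees.

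**Theorem 1.** *Let $0<B\le1$, $E>0$ and $S\in\mathbb R$. Put $E_c=1/2$ if $S\ge0$ and $E_c=3/2$ if $S<0$. Then $D_\infty=\lim_{t\to\infty}D_t$ exists and is as follows.*

| Regime | Parameters | Limit |
|---|---|---|
| (a) | $E\le E_c$ | $D_\infty=1$ |
| (b) | $E>E_c$ and $S<1/2$ | $0<D_\infty<1$ |
| (c) | $E>E_c$ and $S\ge1/2$ | $D_\infty=0$ |

**Theorem 2.** *Under the same assumptions:*

1. *In regime (a), $F_t\to1$, except possibly when $E=1/2$ and $S\ge0$.*
2. *In regime (b), $\liminf_t F_t>0$.*
3. *Fix $S$ and $E>E_c$, and let $B\to0$. Then $\sup_tD_t\le B^{1+o(1)}$. In regime (b) this exponent is sharp, since $\liminf_tF_t\ge B^{1+o(1)}$.*

Below, $K$ and $c$ denote positive constants whose values may change. They depend only on $S$, $E$ and, where it occurs, the auxiliary exponent $\alpha$. In almost sure statements the constants in $O(\cdot)$ may be random.

### B. Number of terminal segments and spread of centrifugal orders

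We repeatedly use the strong law for square integrable martingales: almost surely $M_t=o(\langle M\rangle_t)+O(1)$, where $\langle M\rangle$ is the accumulated conditional variance. For weights $0\le g_u\le1$ it gives

$$\sum_{u\text{ intermediate in }\gamma_t}g_u\ \sim\ \sum_{i<t}\sum_s p_s(\gamma_i)\,g_s \tag{1}$$

whenever the left side diverges. Indeed, the difference of the two sides is a martingale whose accumulated variance is at most the right side. The same holds for the S-model with $\pi_s$ in place of $p_s$. Every tree is eventually left, so $n_t\to\infty$, and in particular

$$n_t\sim R_t:=\sum_{i<t}\sum_sp_s(\gamma_i). \tag{2}$$

For $S>0$ all terminal segments have nearly the same order. The following uniform statement is proved in Appendix A.

**Lemma 1.** *Let $S>0$, $E>0$, $0<B\le1$ and $L\ge1$. Run the dBES-model until a fixed time $T\in\{0,1,\dots,\infty\}$, and the cBES-model afterwards. With probability at least $1-3e^{-L}$, every terminal segment of every tree visited satisfies*

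$$\big||s|-\log_2n\big|\le K\sqrt{L+\ln n}.$$

On this event

$$\lambda_s=Bn^{-E}e^{O(\sqrt{L+\ln n})}, \tag{3}$$

with an implied constant depending only on $S$ and $E$. Almost surely the event holds for some $L$, so only finitely many steps are truncated. For $S=0$, and for $E\ge1$, no step is truncated.

For $S=0$ we need only that $H=O(\ln n)$ almost surely. The quotient of $\sum_s2^{|s|}$ by $\prod_{i<t}(1+3\rho_{n_i}/n_i)$ is a nonnegative martingale and hence bounded. By (2) and $n_{i+1}\le2n_i$,

$$\sum_{i<t}\frac{\rho_{n_i}}{n_i}=O\Big(\sum_{i<t}\frac{R_{i+1}-R_i}{R_{i+1}}\Big)=O(\ln n_t).$$

This gives the bound for the dBES-model. For the S-model, replace $\rho$ by $1$.

### C. A function of the tree which detects simultaneous branching

If $u$ is a proper descendant of $v$, put $a_{vu}=\pm(2q)^{|v|-|u|}$. The sign is positive in the subtree of $v0$ and negative in that of $v1$. For all other $u$, put $a_{vu}=0$. Then every tree and every $v$ satisfy

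$$\sum_s\pi_sa_{vs}=0. \tag{4}$$

If $v$ is not intermediate, all terms vanish. Otherwise $q^{|s|}a_{vs}=\pm q^{|v|}2^{|v|-|s|}$, and the numbers $2^{|v|-|s|}$ sum to $1/2$ in each of the two subtrees.

Given weights $c_v\ge0$, define

$$J_{uu'}=\sum_vc_va_{vu}a_{vu'},\qquad \Psi(\gamma)=\sum_{\substack{u\ne u'\\ \text{intermediate}}}J_{uu'},\qquad \Gamma_s=\sum_{u\in\gamma}|J_{su}|.$$

The sum defining $\Psi$ is over ordered pairs. Since $v$ has at most $2^j$ descendants at distance $j$,

$$\Gamma_s\le\sum_vc_v|a_{vs}|\sum_{j=1}^{H-|v|}q^{-j}. \tag{5}$$

**Lemma 2.** *In the S-model, $\Psi(\beta_n)$ is a martingale of mean zero. Its increments have conditional variance at most $4\sum_s\pi_s\Gamma_s^2$.*

*In the dBES-model there is a martingale $M$ with $M_0=0$ whose increments have conditional variance at most $6\sum_sp_s\Gamma_s^2$, such that in every untruncated step*

$$\Psi(\gamma_{t+1})-\Psi(\gamma_t)=M_{t+1}-M_t-\sum_sJ_{ss}p_s^2. \tag{6}$$

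*Equation (6) also holds in any step in which all $\Gamma_s$ vanish.*

*Proof.* Let $G_s$ be the sum of $J_{su}$ over intermediate $u$. Branching $s$ alone changes $\Psi$ by $2G_s$, and $\sum_s\pi_sG_s=0$ by (4). This proves the first statement.

In a discrete step, let $I_s$ indicate that $s$ branches and put $X_s=I_s-p_s$. Define

$$M_{t+1}-M_t=2\sum_s(G_s-p_sJ_{ss})X_s+\sum_{s\ne s'}J_{ss'}X_sX_{s'} .$$

The $X_s$ are independent and centered, with variances at most $p_s$. So the two sums are centered and uncorrelated, with variances at most $4\sum p_s\Gamma_s^2$ and $2\sum p_s\Gamma_s^2$. The change in $\Psi$ is

$$2\sum_sG_sI_s+\sum_{s,s'}J_{ss'}I_sI_{s'}-\sum_sJ_{ss}I_s .$$

If $p_s=\rho_n\pi_s$ for all $s$, then (4) allows us to replace $I$ by $X$ in the first two sums. Now $X_s^2-I_s=-2p_sX_s-p_s^2$ gives (6). If all $\Gamma_s$ vanish, both sides of (6) are zero. ∎

### D. Fast growth: the versions separate

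We now prove Theorem 1(a) and Theorem 2(1). Since $n_t\to\infty$, any set $\mathcal A$ of trees satisfies

$$\liminf_tF_t\ge\liminf_t\mathbb P(\gamma_t\in\mathcal A)-\limsup_nO_n(\mathcal A). \tag{7}$$

To see this, test on $\mathcal A\cap\{n\ge k\}$ and let $k\to\infty$.

**The case $S\ge0$, $E<1/2$.** Choose $\varepsilon>0$ with $\frac12+\varepsilon<1-E$. For $N$ a power of two, let $\Psi_N$ have weights $c_v=\mathbf 1\{|v|\ge d\}$, where

$$d=0\quad\text{if }S=0,\qquad d=\lfloor\log_2N-(\ln N)^{2/3}\rfloor\quad\text{if }S>0.$$

By (5), $\Gamma_s\le(\sum_{j=1}^{H-d}q^{-j})^2$. By Section II B, almost surely the largest $\Gamma_s$ in any visited tree with $n\le N$ is at most $N^{o(1)}$. This holds in both the dBES-model and the S-model.

In the martingales of Lemma 2, keep only the steps starting from trees with $n\le N$ and $\max_s\Gamma_s\le N^{\varepsilon/2}$. These steps contain at most $2N$ branching events, so the resulting martingales have variance at most $12N^{1+\varepsilon}$. By Doob's inequality, they reach absolute value $N^{1/2+\varepsilon}$ with probability at most $12N^{-\varepsilon}$. This is summable over powers of two. Hence almost surely, for all large $N$,

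$$|\Psi_N(\beta_n)|<N^{1/2+\varepsilon}\ \text{ for }n\le N,\qquad |M_t|<N^{1/2+\varepsilon}\ \text{ for }n_t\le N .$$

For large $N$ the finitely many truncated steps start from trees with $H\le d$, in which all $\Gamma_s$ vanish. So (6) holds in every step.

Suppose that $N/2<n_t\le N$, and consider the steps $i<t$ with $n_i\ge N/8$. The first of them has $n_i\le N/4$, so by (2) their values of $\rho$ sum to at least $N/8$ for large $N$. In these steps every terminal segment has $|s|>d$, and therefore $J_{ss}\ge(2q)^{-2}$. Also $\sum_sp_s^2\ge\rho_n^2/n\ge BN^{-E}\rho_n$. It follows that

$$\Psi_N(\gamma_t)\le N^{1/2+\varepsilon}-cBN^{1-E}\le-N^{1/2+\varepsilon}$$

for large $N$. Let $\mathcal A$ be the set of trees with $\Psi_N\le-N^{1/2+\varepsilon}$, where $N/2<n\le N$. Then (7) gives $F_t\to1$.

**The case $S\ge0$, $E=1/2$.** Here we use the size of the tree. Eventually $R_{t+1}-R_t=B\sqrt{n_t}$, so (2) gives $\sqrt{n_t}\sim Bt/2$. The number $m$ of events in an untruncated step satisfies

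$$\mathbb Em=B\sqrt n,\qquad \operatorname{Var}m\le B\sqrt n,\qquad \mathbb Em^3=O(n^{3/2}).$$

By Taylor expansion, $\sqrt{n+m}-\sqrt n$ has mean $B/2-B^2/(8\sqrt n)+O(1/n)$. Its variance is at most $\operatorname{Var}(m)/(4n)\le B/(4\sqrt n)$. The strong law gives, almost surely,

$$\sqrt{n_t}=\tfrac12Bt-\big(\tfrac14B+o(1)\big)\ln t .$$

In the cBES-model, $\sqrt n$ has drift $B/2+O(1/n)$ and variance rate at most $B/(4\sqrt n)$. The strong law gives first $\sqrt n\sim Bt/2$, and then $\sqrt n=\frac12Bt+o(\ln t)$. Hence $D_t\to1$.

**Thin trees.** Let $S<0$, so that $q>1$. For $A\ge1$, call a tree *$A$-thin* if, for every $d\ge0$, at most $A(1+d)$ intermediate segments have order at most $d$. Such a tree has $n-1\le AH$, and all its predecessors are $A$-thin.

Theorem 1.1(a) of Barlow, Pemantle and Perkins (1997), applied to the binary tree with parameter $1/q<1$, states that $H(\beta_n)/n$ converges almost surely to a constant $\mu_0>0$. Given $\beta_n$, the next segment to branch has order below $\mu_0n/2$ with probability at most $nq^{\mu_0n/2-H(\beta_n)}$. These bounds are almost surely summable. By the conditional Borel–Cantelli lemma, only finitely many such events occur. Consequently

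$$\mathbb P(\text{all }\beta_n\text{ are }A\text{-thin})\to1\qquad\text{as }A\to\infty. \tag{8}$$

**The case $S<0$, $E<1$.** Fix $k\ge1$. Eventually $\rho_n>k$, and then any step with $\sum_sp_s\le k$ is truncated. In such a step all terminal segments of maximal order branch. There are at most $k$ of them, and their number doubles. So at most $1+\log_2k$ such steps occur in succession, and

$$\liminf_t R_t/t\ge k/(2+\log_2k).$$

As $k$ is arbitrary, $n_t/t\to\infty$. Since $H(\gamma_t)\le t$, the tree $\gamma_t$ is eventually not $A$-thin, for any $A$. Now (7) and (8) give $F_t\to1$.

**The case $S<0$, $1\le E\le3/2$.** No step is truncated. Take $c_v=(1+|v|)^{-1/2}$, so that $\Gamma_s^2\le K/(1+|s|)$ by (5).

Let $V(\gamma)$ be the sum of $(1+|u|)^{-1}$ over intermediate segments. Listing these by increasing order shows that $V\ge\ln n$ for all trees, and $V\le A(1+\ln n)$ for $A$-thin trees. Lemma 2, equation (1) and the strong law give, almost surely,

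$$\Psi(\beta_n)=o(V(\beta_n)),\qquad M_t=o(V(\gamma_t)). \tag{9}$$

To bound the drift, put $\chi_i=\rho_{n_i}\sum_s\pi_s(\gamma_i)^2$ and $Z_t=\sum_{i<t}\chi_i$. Then

$$\mathbb E[C_{\gamma_{i+1}}\mid\gamma_i]=\big(1+(2q-1)\chi_i\big)C_{\gamma_i}.$$

The associated nonnegative martingale is bounded, so

$$H(\gamma_i)\ln q\le\ln C_{\gamma_i}\le(2q-1)Z_i+O(1).$$

If $\gamma_t$ is $A$-thin, this gives $Z_i\ge cn_i/A-O(1)$ for all $i\le t$, with an error independent of $i$ and $t$. Summation by parts yields

$$\sum_{i<t}\frac{\chi_i}{n_i}\ge\sum_{i<t}Z_{i+1}\Big(\frac1{n_i}-\frac1{n_{i+1}}\Big)\ge\frac cA\ln n_t-O(1).$$

For $n\ge2$ we have $J_{ss}\ge(2q)^{-2}n^{-1/2}$ and $\rho_n\ge Bn^{-1/2}$. Hence $\sum_sJ_{ss}p_s^2\ge cB\chi_i/n_i$ in step $i$.

By (6) and (9), there is a deterministic $c'=c'(A,B,S)>0$ such that $\gamma_t$ eventually lies in

$$\mathcal A=\{\gamma:\ \gamma\text{ is not }A\text{-thin, or }\Psi(\gamma)\le-c'\ln n(\gamma)\}.$$

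By (8) and (9), $\limsup_nO_n(\mathcal A)\to0$ as $A\to\infty$. So (7) again gives $F_t\to1$. This completes regime (a).

### E. Slow growth: late time steps cannot be seen

Let $E>E_c$. Choose $0<\alpha<1/2$ so small that $\zeta=E-E_c+\frac12-\alpha$ satisfies $(2-\alpha)\zeta>1$. Put

$$r_n=B^{1-\alpha}n^{-\zeta}.$$

For $S>0$ we define *clipped* versions of both models. In the weights $q^{|s|}$ and their normalization, replace $|s|$ by the nearest point of the interval with center $\log_2n$ and radius $\frac{\alpha}{2S}\log_2(n/B)$. For $S\le0$ the clipped models are the original ones. The following estimate is proved in Appendix B.

**Lemma 3.** *Start the two clipped models from the same tree with $k$ terminal segments, where $r_k\le1/2$. At every integer time, the relative entropy of the discrete distribution with respect to the continuous one is at most $Kk\,r_k^{2-\alpha}$.*

By Pinsker's inequality their distance is at most $K(kr_k^{2-\alpha})^{1/2}$, which decreases to zero as $k\to\infty$.

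A clipped and an unclipped process can be coupled until they first visit a tree on which clipping acts. For $S>0$, apply Lemma 1 with $L=\ln(k/B)$. If $k/B$ exceeds a suitable constant, then

$$K\sqrt{L+\ln n}\le\frac{\alpha}{2S}\log_2(n/B)\qquad\text{for all }n\ge k.$$

So the process of Lemma 1 visits a tree with $n\ge k$ on which clipping acts with probability at most $3B/k$.

Taking $k=1$ and $B$ small, we obtain

$$\sup_tD_t\le6B+KB^{(1-\alpha)(1-\alpha/2)} .$$

Since $\alpha$ can be arbitrarily small, this proves the upper bound in Theorem 2(3).

Now fix any $B\le1$, and let $P_t$ be the transition kernel of the cBES-model. Starting the comparison from $\gamma_T$, we find for all large $k$ that

$$\eta_T:=\sup_{t\ge T}\|p_d(t)-p_d(T)P_{t-T}\|\le\mathbb P(n_T<k)+\frac6k+K(kr_k^{2-\alpha})^{1/2}.$$

Thus $\eta_T\to0$. For $t\ge T$,

$$D_t\le\eta_T+\|p_d(T)P_{t-T}-p_c(T)P_{t-T}\|\le\eta_T+D_T . \tag{10}$$

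Hence $\limsup D_t\le\liminf D_T$, and $D_\infty$ exists.

Choose $T\ge1$ with $\eta_T\le1/2$. The distribution $p_d(T)$ has finite support and $p_c(T)$ is everywhere positive, so $p_d(T)\le Ap_c(T)$ for some $A\ge1$. Applying $P_{t-T}$ preserves this inequality. Therefore

$$1-D_t=\sum_\gamma\min\big(p_d(t),p_c(t)\big)\ge\frac1A\sum_\gamma\min\big(p_d(t),p_d(T)P_{t-T}\big)\ge\frac1{2A}.$$

So $D_\infty<1$ whenever $E>E_c$.

### F. Early time steps are forgotten for $S\ge1/2$

By the first inequality in (10), Theorem 1(c) follows from the next lemma.

**Lemma 4.** *If $S\ge1/2$ and $E\ge1/2$, then $\|P_t(\gamma,\cdot)-P_t(\gamma',\cdot)\|\to0$ for any two trees $\gamma,\gamma'$.*

*Proof.* Let $X$ be a Markov growth process with time-independent rates, whose mean size $\mu(y)=\mathbb E\,n(X_y)$ is $O(y^2)$. We first show that, for fixed $x\ge0$,

$$\|\mathcal L(X_t)-\mathcal L(X_{t+x})\|\to0. \tag{11}$$

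We spread the shift logarithmically, as in proofs of the Mermin–Wagner theorem. On $[1,t]$, multiply all rates by $1+g(y)$, where $g(y)=x/(y\ln t)$. At time $t$ the accelerated process has the law of $X_{t+x}$. The relative entropy of the original path law with respect to the accelerated one is

$$\int_1^t\big(g-\ln(1+g)\big)\,d\mu\le\frac{x^2}{\ln^2t}\int_1^t\frac{d\mu(y)}{y^2}=O\Big(\frac1{\ln t}\Big),$$

by integration by parts. Pinsker's inequality gives (11).

Consider the Aldous–Shields process, in which $s$ branches at rate $q^{|s|}$. Starting from the root, a segment $v$ is present at time $y$ with probability at most $\prod_{j<|v|}\min(1,yq^j)$. For $y\ge1$ and $h=\lceil\log_{1/q}y\rceil$ this gives

$$\mu(y)\le2^{h+1}+\sum_{j\ge1}2^{h+j}q^{j(j-1)/2}\le Ky^{1/S}\le Ky^2 .$$

So (11) applies to this process.

Now start it from $\gamma$ or $\gamma'$, and take $d\ge\max(H(\gamma),H(\gamma'))$. The $2^d$ segments of order $d$ appear at finite times $b_v$. Given these times, their subtrees at time $t\ge\max b_v$ are independent copies of the process started from the root, observed at times $q^d(t-b_v)$. By (11) and dominated convergence, the distribution at time $t$ approaches the one obtained with all $b_v=0$.

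The two processes can therefore be coupled to agree from some time on, with probability arbitrarily close to one. Their jump chains are S-models. Writing $O_n^\gamma$ for the distribution at size $n$ of the S-model started from $\gamma$, we conclude that $\|O_n^\gamma-O_n^{\gamma'}\|\to0$.

Finally, the cBES-model has $\rho_n\le\sqrt n$, so $\mu'\le\sqrt\mu$, and (11) applies to it from every initial tree. The time at which it reaches size $n$ is independent of the tree then present. Hence $\|P_t(\gamma,\cdot)-O_n^\gamma P_t\|\to0$ for each fixed $n\ge n(\gamma)$, and

$$\limsup_t\|P_t(\gamma,\cdot)-P_t(\gamma',\cdot)\|\le\|O_n^\gamma-O_n^{\gamma'}\|.$$

Letting $n\to\infty$ finishes the proof. ∎

### G. Early time steps are remembered for $S<1/2$

It remains to prove the lower bounds in regime (b). Give weight one to a single segment $v$ and weight zero to all others. With sums over intermediate segments,

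$$\Psi=\Big(\sum_ua_{vu}\Big)^2-\sum_ua_{vu}^2\ge-Q,\qquad Q=\sum_{j\ge1}(2q^2)^{-j}.$$

The constant $Q$ is finite exactly when $S<1/2$.

In the S-model, $\sum_ua_{vu}$ is a martingale by (4), and its squared increments sum to at most $Q$. By Burkholder's inequality, each of its moments is bounded uniformly in $n$ and $v$. Since $\mathbb E\Psi(\beta_n)=0$, for every $j\ge1$ and $A>0$ we have

$$\mathbb E\min(\Psi(\beta_n),A)\ge-K_jA^{-j}. \tag{12}$$

In the dBES-model, let $s=v0$. Let $\sigma$ be the first time at which $s$ is present and the next step is truncated. Setting $p_s=0$ when $s$ is not terminal, put

$$\theta=(2q)^{-2}\,\mathbb E\sum_{i<\sigma}p_s(\gamma_i)^2 .$$

This expectation equals the mean value of $p_s$ in the step in which $s$ branches, counted as zero unless that step precedes $\sigma$. In particular $\theta\le(2q)^{-2}$. Equation (6) holds in all steps before $\sigma$, so

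$$\limsup_t\mathbb E\min(\Psi(\gamma_t),A)\le-\theta+(A+Q)\,\mathbb P(\sigma<\infty).$$

The function $\min(\Psi,A)$ takes values in $[-Q,A]$. Comparing with (12) at $A=(2K_j/\theta)^{1/j}$ gives

$$\liminf_tF_t\ge c_j\theta^{1+1/j}-\mathbb P(\sigma<\infty). \tag{13}$$

For $S\le0$ there is no truncation, and we take $v$ to be the root. In the tree with two terminal segments, $p_s=p:=B2^{-E}$. The mean time spent in this tree is at least $1/(2p)$, so $\theta\ge cB$. Since $j$ is arbitrary, (13) gives both lower bounds in Theorem 2.

For $0<S<1/2$, put $x=B2^{-E|v|}$ and let $x\to0$. Apply Lemma 1 with $L=2\ln(1/x)$, noting that $|v|\le KL$. On its event:

- The segment $s$ eventually appears and branches, because $n_t\to\infty$.
- While $s$ is terminal, $\log_2n=|v|+O(\sqrt L)$. So $\lambda_s=x^{1+o(1)}$ by (3).
- Once $s$ is present, all rates are at most $x^{1+o(1)}<1$. Indeed, a further increase of $\ln n$ by $z$ multiplies the upper bound in (3) by at most $e^{K\sqrt z-Ez}$, which is bounded.

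Thus $\mathbb P(\sigma<\infty)\le3x^2$ and $\theta\ge x^{1+o(1)}$. By (13), $\liminf_tF_t\ge x^{1+o(1)}$.

Fixing $B$ and taking $|v|$ large proves Theorem 2(2), and hence $D_\infty>0$. Taking $v$ to be the root and letting $B\to0$ proves the lower bound in Theorem 2(3). This completes both theorems.

## III. Discussion

The failure of exact factorization found by Villacorta et al. (2007) has different consequences in the three regimes. In regime (c) it disappears as the tree grows. The continuous time formulas then become accurate for every event determined by the final tree, even with a coarse time step. If the step is read as a biological delay, the topology of a large tree cannot reveal it. In regime (b) the delay remains detectable in a population of trees, but no single tree establishes it with certainty.

For simulation, Theorems 1 and 2 show that a small fixed time step is accurate in total variation for all times exactly when $E>E_c$. The thresholds have an informal explanation. A branching event with probability $p$ per step contributes roughly $p^2$ to the relative entropy of the final tree. For $S\ge0$ growth is shared by nearly all terminal segments, so $p$ is about $n^{-E}$. For $S<0$ it is concentrated on a few distal segments, so $p$ is about $n^{1-E}$. The sum of $p^2$ over $n$ converges for $E>1/2$ and for $E>3/2$, respectively.

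The results are asymptotic, and we have not estimated the constants for trees of experimental size. We have assumed $E>0$, a constant $B$ and no pruning. On the line $E=1/2$, $S\ge0$, our proof separates the versions by the number of terminal segments, and the behavior of $F_t$ there remains open.

## Appendix A. Details of the spread of centrifugal orders

We prove Lemma 1. Give the segments independent exponential variables $\xi_v$ of mean one. A terminal segment accumulates hazard $-\ln(1-p_v)\in(0,\infty]$ in a discrete step, and accumulates it at rate $\lambda_v$ in continuous time. It branches when its total hazard reaches $\xi_v$.

Introduce a clock $\tau$ which starts at $1$. It advances by $\delta=\rho_n/C_\gamma$ in a discrete step, and at rate $\delta$ in continuous time. Since $\lambda_v=\delta q^{|v|}$, the following hold.

- If $v$ has branched, then $1-e^{-\xi_v}\le\tau q^{|v|}$.
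- If $v$ appeared at clock value $b$ and is still terminal, then $(\tau-b)q^{|v|}\le\xi_v$.

Except with probability $\sum_d2^de^{-2d-L}\le2e^{-L}$, we have $\xi_v\le2|v|+L$ for all $v$.

A given segment of order $h+k$ satisfies $1-e^{-\xi_u}\le q^{|u|-h}$ for all its proper ancestors $u$ with probability $q^{k(k-1)/2}$. Take $k=\lceil K\sqrt{h+L}\rceil$, with $K$ so large that $2^{h+k}q^{k(k-1)/2}\le2^{-h-1}e^{-L}$ for all $h\ge0$. Then, except with probability $e^{-L}$, at all times

$$H\le h+K\sqrt{h+L},\qquad\text{where }h=\lceil\log_{1/q}\tau\rceil. \tag{A1}$$

We work outside these two exceptional events. Let $d$ be the least order of a terminal segment, and put $\ell=\sqrt{L+\ln n}$. Since $\sum_s2^{-|s|}=1$, we have $d\le\log_2n\le H$. It suffices to prove $H-d\le K\ell$.

**A first bound on the clock.** At most $n$ different trees have been visited so far. Each has a terminal segment $s$ with $|s|\le\log_2n$. The clock advances by at most $\xi_sq^{-|s|}$ while that tree stays unchanged, and by at most $nq^{-|s|}$ in one further step. Therefore

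$$\tau+\delta\le KLn^{S+2}. \tag{A2}$$

In particular $h\le K\ell^2$, and (A1) gives $H\le h+K\ell$.

**The size of a step.** Since $C_\gamma\ge nq^H$, we have $\delta\le n^{-E}q^{-H}\le n^{-E}e^{K\ell}\tau$. If $\ln n$ exceeds a sufficiently large multiple of $\sqrt L$, this gives $\tau+\delta\le q^{-1/2}\tau$. For smaller $n$ we use (A2). In all cases

$$\tau+\delta\le q^{-1/2}\tau+e^{K\sqrt L}.$$

**The path to a terminal segment of least order.** Let $b_j$ be the clock value at which the segment of order $j$ on this path appears. Then $b_0=1$ and

$$b_{j+1}\le q^{-1/2}\big(b_j+(2j+L)q^{-j}\big)+e^{K\sqrt L}.$$

For the quantities $q^jb_j$ this recursion contracts by the factor $q^{1/2}<1$. Hence

$$q^d\tau\le q^db_d+2d+L\le K\big(d+e^{K\sqrt L}\big).$$

Taking logarithms gives $h\le d+K\ell$, and so $H\le d+K\ell$. ∎

## Appendix B. Details of the relative entropy estimate

We prove Lemma 3. All rates in this appendix are clipped. Put

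$$\epsilon_n=\min\{1,(n/B)^\alpha/n\}\quad\text{if }S\ge0,\qquad \epsilon_n=1\quad\text{if }S<0.$$

Then $1/\epsilon_n\le n^{1-\alpha}$. Also $n\le r_n^{-2}$, because $\zeta>1/2$. The rates have three properties.

- **(P1)** $\sum_s\lambda_s=\rho_n$ and $\lambda_s\le\rho_n\epsilon_n\le r_n$.
- **(P2)** Branching one other segment changes $\ln\lambda_s$ by at most $K\epsilon_n$.
- **(P3)** Branching any set of other terminal segments, once each, changes $\ln\lambda_s$ by at most $K$.

For $S>0$, (P1) holds because clipped weights differ by a factor of at most $(n/B)^\alpha$. For $S\le0$ it is immediate.

For (P2), a branching segment $v$ is replaced by two segments of comparable weight. This changes the logarithm of the normalization by $O(\pi_v)=O(\epsilon_n)$. In addition, $\ln\rho_n$ and the clipping endpoints change by $O(1/n)$. Property (P3) follows in the same way, since $n$ at most doubles.

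### 1. Interpolation

Give each branching event of step $t$ an independent uniform time in $(t,t+1)$. This defines $\gamma_y$ for real $y\ge0$. Let $y=t+x$ with $0<x<1$, and write $n=n(\gamma_y)$.

Given the past, a terminal segment $s$ of $\gamma_y$ branches with intensity $(1+Y_s)\lambda_s(\gamma_y)$. Here $Y_s=-1$ if $s\notin\gamma_t$, and otherwise

$$1+Y_s=\frac{\lambda_s(\gamma_t)}{(1-x\lambda_s(\gamma_t))\,\lambda_s(\gamma_y)} .$$

By (P3) and $\lambda_s\le1/2$, we always have $|Y_s|\le K$.

The distribution $f_y$ of $\gamma_y$ solves the forward equation with rates $\hat\lambda_s=\lambda_s(1+\mathbb E[Y_s\mid\gamma_y])$. Let $g_y$ be the distribution of the continuous model. Put $h=f_y/g_y$ and $\mathcal H(y)=\sum f_y\ln h$.

The support of $f_y$ is finite, and $\mathcal H$ is continuous and piecewise differentiable. Moreover $\mathcal H(0+)=0$, because a tree requiring $j$ events has $f_y=O(y^j)$ and $g_y\asymp y^j$ as $y\to0$.

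Write $\gamma+s$ for the result of branching $s$. The two forward equations give

$$\mathcal H'(y)\le\sum_{\gamma:f_y(\gamma)>0}f_y(\gamma)\sum_s\left[\hat\lambda_s\ln\frac{h(\gamma+s)}{h(\gamma)}-\lambda_s\Big(\frac{h(\gamma+s)}{h(\gamma)}-1\Big)\right].$$

The omitted terms, for which $f_y(\gamma)=0$, are nonpositive. For $a\ge0$,

$$\sup_{z>0}(a\ln z-z+1)=a\ln a-a+1\le(a-1)^2.$$

Hence

$$\mathcal H'(y)\le\mathbb E\sum_s\lambda_s(\gamma_y)\big(\mathbb E[Y_s\mid\gamma_y]\big)^2. \tag{B1}$$

### 2. The tree hides its recent events

Call a segment $v$ *fresh* if it branched in $(t,y]$. Its *age* $\kappa_v$ is $t$ minus the first integer time at which it was present. Set

$$W_n=\lceil r_n^{\alpha-1}\rceil,\qquad m_n=\lceil4/\alpha\rceil\,\lceil1/\epsilon_n\rceil .$$

Then $\epsilon_nm_n\le K$ and $r_nW_n\le2$. Call a history $\omega=(\gamma_0,\dots,\gamma_t,\gamma_y)$ *good* if at most $m_n$ events lie in the window $(t-W_n,y]$, and *bad* otherwise.

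Since $m_n\le Kn^{1-\alpha}$, all sizes between $\max(1,n-m_n)$ and $n$ are comparable to $n$. The corresponding values of $\rho$, $\epsilon$ and $r$ are therefore comparable as well. On good histories, (P2) gives

$$|Y_s|\le K\Big(r_n+\sum_{v\text{ fresh}}w_{sv}\Big),\qquad w_{sv}=\epsilon_n+\mathbf 1\{v\text{ is the parent of }s\}. \tag{B2}$$

Define

$$z_s(a)=\mathbb E\Big[\mathbf 1_{\rm good}\sum_{v\text{ fresh},\ \kappa_v=a}w_{sv}\ \Big|\ \gamma_y\Big].$$

We claim that

$$\sum_{a'\ge a}z_s(a')\le\frac K{1+\min(a,W_n)}. \tag{B3}$$

Take a good history $\omega$, a fresh segment $v$ of age at least $a$, and $0\le j\le\min(a,W_n)$. Form $\omega'$ by moving the branching of $v$ from step $t$ to step $t-j$, leaving all other events in place. The daughters of $v$ are still terminal at time $y$. So $\omega'$ is a possible good history with the same final tree.

The probability of a history is a product of factors $\lambda$ for branching and $1-\lambda$ for survival, with $x\lambda$ in place of $\lambda$ in the last, partial step. For $j\ge1$ the move affects these factors as follows.

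- The new branching factor of $v$ is $\lambda_v(\gamma_{t-j})\ge e^{-K\epsilon_nm_n}\lambda_v(\gamma_t)$. Removing the factor $x$ and some survival factors of $v$ only increases the product.
- At most $m_n$ other branching factors change, each by at most $K\epsilon_n$ in logarithm.
- The survival factors of the other segments change by at most $K\epsilon_n\rho_nW_n\le K$ in total logarithm.
- The daughters of $v$ contribute at most $2W_n$ new survival factors, each at least $e^{-Kr_n}$.

Thus $\mathbb P(\omega)\le K\,\mathbb P(\omega')$.

The pair $(\omega',v)$ determines $(\omega,j)$. In a good history $\omega'$, the weights $w_{sv}$ of all segments branching in the window sum to at most $1+\epsilon_nm_n\le K$. Multiply the last inequality by $w_{sv}$, and sum over $(\omega,v,j)$ with a given final tree. There are $1+\min(a,W_n)$ choices of $j$, so this proves (B3).

Next we use

$$\Big(\sum_az_s(a)\Big)^2\le2\sum_az_s(a)\sum_{a'\ge a}z_s(a'),\qquad \sum_s\lambda_sw_{sv}\le3r_n .$$

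Together with (B1)–(B3), and $|Y_s|\le K$ on bad histories, these give

$$\mathcal H'(y)\le K\,\mathbb E\Big[\rho_nr_n^2+\rho_n\mathbf 1_{\rm bad}+\sum_{v\text{ fresh}}r_n^{2-\alpha}+\sum_{v\text{ fresh}}\frac{r_n}{1+\kappa_v}\Big]. \tag{B4}$$

### 3. Integration over all time

We bound the integral over $y\ge0$ of each term in (B4).

**First term.** We have $n_t\le n\le2n_t$ and $\rho_{n_t}=\mathbb E[n_{t+1}-n_t\mid\gamma_t]$. So the integral is at most

$$K\,\mathbb E\sum_t(n_{t+1}-n_t)\,r_{n_t}^2\le K\sum_{n\ge k}r_n^2 .$$

**Second term.** Let $T_n$ be the time at which size $n$ is reached. A history can be bad at size $n$ only if $n-m_n>k$ and $T_n\le y<T_{n-m_n}+W_n+1$. Between $T_{n-m_n}$ and $T_n$ the total intensity is at most $K\rho_n$. By comparison with a Poisson process,

$$\mathbb P(T_n-T_{n-m_n}\le W_n+1)\le\min\Big\{1,\frac{K\rho_n(W_n+1)}{m_n}\Big\}^{m_n}\le\min\{1,Kr_n^\alpha\}^{m_n}\le Kr_n^4 .$$

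Also $\rho_n(W_n+1)\le3/\epsilon_n\le3r_n^{-2}$. So size $n$ contributes at most $Kr_n^2$.

**Third term.** The segment whose branching raises the size to $i$ is fresh for at most one unit of time. During that time $r_n\le r_i$. So the integral is at most $\sum_{i>k}r_i^{2-\alpha}$.

**Fourth term.** Consider a segment created when the size reaches $i$, or one of the $k$ initial terminal segments, for which we put $i=k$. In each subsequent step it branches with conditional probability at most $r_i$. Its age at branching therefore takes each value with probability at most $r_i$. Counting a segment that never branches as having infinite age, we get

$$\mathbb E\frac1{1+\kappa_v}\le r_i\Big(2+\ln\frac1{r_i}\Big)\le Kr_i^{1-\alpha}.$$

The segment is fresh for at most one unit of time, during which $r_n\le r_i$. Two segments are created for each $i>k$. So the integral is at most $K\big(kr_k^{2-\alpha}+\sum_{i>k}r_i^{2-\alpha}\big)$.

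Since $(2-\alpha)\zeta>1$, each of the four integrals is at most $Kk\,r_k^{2-\alpha}$. This proves Lemma 3. ∎
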